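# The sharp step size bound for a viscosity splitting algorithm for inclusion and equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the forward step of a viscosity splitting algorithm in a Hilbert space may be. The algorithm takes a forward step with an $\alpha$-inverse-strongly monotone mapping, applies $m$ resolvents, and keeps the current iterate with weight $\beta$. Suppose that a common solution exists, that the parameters vary slowly, and that all but $k$ of the resolvents are proximal mappings. Then the iterates converge strongly for step sizes below $2\alpha\Lambda/(\Lambda-1)$, where $\Lambda=\max\{m,k+1/\beta\}$, and they can diverge above this value. The order of the resolvents is irrelevant, and $k$ may be replaced by $0$ if the forward mapping is a gradient. The critical step size itself is not treated.

**Keywords:** equilibrium problem; splitting algorithm; step size; subdifferential; viscosity approximation

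## 1 Introduction

Let $A$ be $\alpha$-inverse-strongly monotone and let $B$ be maximal monotone. Zeros of $A+B$ are usually computed by forward-backward steps [1, 2]. If the zero must solve further problems, one appends a resolvent for each of them, and a viscosity term [3] secures strong convergence. Bin Dehaish, Latif, Bakodah and Qin [4] appended the resolvent $T_s$ of an equilibrium bifunction $F$:
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_{s_n}(I+r_nB)^{-1}(x_n-r_nAx_n+e_n).\tag{1.1}$$
Their convergence theorem keeps $r_n$ below $2\alpha$. It also keeps $\beta_n$ away from $0$ and requires $r_n$ and $s_n$ to vary slowly, but these two hypotheses serve only as devices in the proof. We ask what they are really worth. How long a step do they permit, and how much of that length does the appended resolvent cost?

For a single resolvent, under-relaxation is known to permit steps up to $4\alpha$ [5, 6]. The composition rules for conically averaged mappings [6–8] give a bound for several resolvents, but they do not distinguish subdifferentials from other monotone operators. For the continuous-time method with one proximal mapping, Abbas and Attouch [9] removed the step restriction when $A$ is a gradient, and asked whether this is possible for general $A$. Potential structure also changes the parameter ranges of extended Douglas–Rachford splitting [10] and of viscosity methods with vanishing resolvent parameters [11].

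This paper answers the question for any number $m$ of resolvents, of which all but $k$, in any positions, are proximal mappings. For slowly varying parameters and $\beta=\liminf\beta_n$, the threshold is
$$r^*(m,k,\beta)=\frac{2\alpha\Lambda}{\Lambda-1},\qquad \Lambda=\max\Big\{m,\;k+\frac1\beta\Big\}.\tag{1.2}$$
We prove convergence below $r^*$ and give divergent examples above it. Thus a general resolvent always lowers the threshold, whereas proximal mappings cost nothing until $m$ exceeds $k+1/\beta$. The composition rules yield only $r^*(m,m,\beta)$, and we claim no novelty for that value.

For $k<m$ the distance to a solution need not decrease. We attach a running average to each proximal step and apply one quadratic inequality twice, first to the iterates and then to their increments. The averages are suggested by the multipliers of Zames and Falb [12, 13]. The function used for the increments is modeled on Fukushima's gap function [14, 15], and the one used when $A$ is a gradient is of the type found in [9].

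Section 2 contains the lemmas. Section 3 proves convergence and sharpness, and shows that slow variation cannot be dropped. Section 4 gives applications.

## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
We call such a mapping a *gradient* if $A=\nabla\psi$ on $C$ for some $\psi$ differentiable near $C$. Integration along segments then gives
$$0\le\psi(y)-\psi(x)-\langle Ax,y-x\rangle\le\frac1{2\alpha}\|y-x\|^2,\qquad x,y\in C.\tag{2.1}$$
A *subdifferential* is an operator $\partial\varphi$ with $\varphi$ proper, convex and lower semicontinuous. Resolvents of maximal monotone operators are nonexpansive, and the graphs of these operators are sequentially weak-strong closed [16].

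For $F:C\times C\to\mathbb R$, put $EP(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$. We use the standard conditions, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, $T_sx$ is the unique $z\in C$ with $sF(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

**Lemma 2.1** [17] *Let $F$ satisfy* (A1)–(A4). *Put $Wx=\{z\in H:F(x,y)\ge\langle y-x,z\rangle\ \forall y\in C\}$ for $x\in C$, and $Wx=\emptyset$ otherwise. Then $W$ is maximal monotone, $W^{-1}(0)=EP(F)$ and $T_s=(I+sW)^{-1}$.*

We call $F$ *potential* if $F(x,y)=\varphi(y)-\varphi(x)$ with $\varphi:C\to\mathbb R$ convex and lower semicontinuous. In that case $W$ is a subdifferential.

**Lemma 2.2** [18] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_n\delta_n+\epsilon_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup\delta_n\le0$, $\epsilon_n\ge0$ and $\sum\epsilon_n<\infty$. Then $a_n\to0$.*

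**Lemma 2.3** *Let $a\in\partial\varphi(z)$, $a'\in\partial\varphi(z')$, $\theta\in[0,1]$ and $\varphi(\xi)\le\eta<\infty$. Put $(\xi',\eta')=(1-\theta)(\xi,\eta)+\theta(z,\varphi(z))$ and*
$$D=\eta-\varphi(z)+\langle a,z-\xi\rangle,\qquad D'=\eta'-\varphi(z')+\langle a',z'-\xi'\rangle.$$
*Then $\varphi(\xi')\le\eta'$, $D\ge0$ and $D'\le(1-\theta)D+\langle a'-a,z'-\xi'\rangle$.*

*Proof* The first two claims follow from convexity. Since $(1-\theta)D=\eta'-\varphi(z)+\langle a,z-\xi'\rangle$, we have
$$D'-(1-\theta)D=\varphi(z)-\varphi(z')+\langle a',z'-\xi'\rangle-\langle a,z-\xi'\rangle.$$
Now use $\varphi(z)-\varphi(z')\le\langle a,z-z'\rangle$. $\square$

The next lemma is purely algebraic. Fix $\mathcal P\subset\{1,\dots,m\}$ and $\beta\in(0,1)$. Let $k=m-|\mathcal P|$, and let $k_j$ count the indices $i\notin\mathcal P$ with $j<i\le m$. Fix $\nu>\max\{m,k+1/\beta\}$ and put
$$b=\frac1{\nu-k}<\beta,\qquad\tau_j=1+k_jb,\qquad l_j=\nu-j>0.$$
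For a tuple $X=(x,(\xi_j)_{j\in\mathcal P})$ of vectors in $H$, define
$$E(X)=\|x\|^2+\sum_{j\in\mathcal P}\frac b{l_j}\|\xi_j-x\|^2.$$
Given also $u,v_1,\dots,v_m\in H$, define
$$z_j=x-u-\sum_{i\le j}v_i,\qquad d=z_m-x,\qquad g_j=\frac{z_j-\xi_j}{\tau_j},\qquad G=(d,(g_j)_{j\in\mathcal P}),\tag{2.2}$$
$$\begin{aligned}\sigma^2&=\|u\|^2+\sum_{j=1}^m\|v_j\|^2+\sum_{j\in\mathcal P}\|g_j\|^2,\\ \Pi&=2\langle u,x\rangle-\Big(1-\frac1\nu\Big)\|u\|^2+2\sum_{j=1}^m\langle v_j,z_j\rangle.\end{aligned}\tag{2.3}$$
Since $2\langle u,x\rangle-\|u\|^2=\|x\|^2-\|z_0\|^2$ and $2\langle v_j,z_j\rangle=\|z_{j-1}\|^2-\|z_j\|^2-\|v_j\|^2$, we have, for any value of $\nu$,
$$\Pi=-2\langle x,d\rangle-\|d\|^2-\sum_{j=1}^m\|v_j\|^2+\frac1\nu\|u\|^2.\tag{2.4}$$

**Lemma 2.4** *There is $c>0$, depending only on $m,\mathcal P,\beta,\nu$, such that for all choices of the vectors and all $\gamma\in(0,1-\beta]$,*
$$\frac{E(X+\gamma G)-E(X)}\gamma+\Pi+c\sigma^2\le2b\sum_{j\in\mathcal P}\langle v_j,g_j\rangle.$$

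*Proof* Put $w_j=v_j$ and $h_j=g_j-d$ for $j\in\mathcal P$. Put $w_j=v_j-bd$ and $h_j=0$ for $j\notin\mathcal P$. Let $S_j=\sum_{i>j}w_i$. As $1+kb=\nu b$, we have $-u=S_0+\nu bd$. By (2.4), the quantity $Q=2b\sum_{j\in\mathcal P}\langle v_j,g_j\rangle-\Pi$ equals
$$2\langle x,d\rangle+(1-b)\|d\|^2+\sum_{j=1}^m\big(\|w_j\|^2+2b\langle w_j,h_j\rangle\big)-\frac1\nu\|S_0\|^2.$$
Let $\zeta_j=l_jw_j-S_j+l_{j-1}bh_j$. Expanding with $S_{j-1}=S_j+w_j$ and $l_{j-1}=l_j+1$ gives
$$\begin{aligned}&\frac{\|S_j\|^2}{l_j}-\frac{\|S_{j-1}\|^2}{l_{j-1}}+\|w_j\|^2+2b\langle w_j,h_j\rangle\\&\qquad=\frac{\|\zeta_j\|^2}{l_jl_{j-1}}+\frac b{l_j}\big(2\langle S_j,h_j\rangle-l_{j-1}b\|h_j\|^2\big).\end{aligned}\tag{2.5}$$

Let $j\in\mathcal P$. From $z_j=x+\tau_jd+S_j$ we get $S_j=\xi_j-x+\tau_jh_j$. From $k-k_j\le j-1$ we get $l_{j-1}b\le(\nu-k+k_j)b=\tau_j$. Since $\tau_j\ge1$, the last bracket in (2.5) is at least $2\langle\xi_j-x,h_j\rangle+\|h_j\|^2$.

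Sum (2.5) over $j=1,\dots,m$, using $S_m=0$ and $l_0=\nu$, and subtract
$$\frac{E(X+\gamma G)-E(X)}\gamma=2\langle x,d\rangle+\gamma\|d\|^2+\sum_{j\in\mathcal P}\frac b{l_j}\big(2\langle\xi_j-x,h_j\rangle+\gamma\|h_j\|^2\big).\tag{2.6}$$
The result is
$$Q-\frac{E(X+\gamma G)-E(X)}\gamma\ge(\beta-b)\|d\|^2+\sum_{j=1}^m\frac{\|\zeta_j\|^2}{l_jl_{j-1}}+\beta\sum_{j\in\mathcal P}\frac b{l_j}\|h_j\|^2.$$
The vectors $w_m,w_{m-1},\dots,w_1$ can be recovered successively from the $\zeta_j$ and $h_j$. Hence $u$, $v_j$ and $g_j$ are fixed linear combinations of $d$, the $\zeta_i$ and the $h_i$. The right-hand side is therefore at least $c\sigma^2$ for some $c>0$. $\square$

## 3 Main results

Let $A:C\to H$ be $\alpha$-inverse-strongly monotone. Let $B_1,\dots,B_m$ be maximal monotone, with $\operatorname{dom}B_m\subset C$, and write $J^j_r=(I+rB_j)^{-1}$. The set
$$\Omega=(A+B_1)^{-1}(0)\cap B_2^{-1}(0)\cap\dots\cap B_m^{-1}(0)$$
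is closed and convex, being an intersection of fixed point sets of nonexpansive mappings. Let $f:C\to C$ be a contraction with constant $\kappa\in(0,1)$. Starting from $x_1\in C$, consider
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nJ^m_{r_{n,m}}\cdots J^1_{r_{n,1}}(x_n-r_nAx_n+e_n),\tag{3.1}$$
where $r_{n,j}>0$, $r_{n,1}=r_n$, and $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$. The control conditions are:

- (C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $0<\beta:=\liminf\beta_n\le\limsup\beta_n<1$ and $\sum\|e_n\|<\infty$;
- (C3) $\liminf_nr_{n,j}>0$ and $r_{n+1,j}/r_{n,j}\to1$ for each $j$.

**Theorem 3.1** *Assume that $\Omega\ne\emptyset$, that* (C1)–(C3) *hold, and that one of the following holds:*

(a) *$0\le k\le m$, at least $m-k$ of the $B_j$ are subdifferentials, and $\beta_{n+1}-\beta_n\to0$;*

(b) *$A$ is a gradient and $k=0$, the $B_j$ being arbitrary.*

*If $\limsup r_n<r^*(m,k,\beta)$, then $\{x_n\}$ converges strongly to the unique point $q=P_\Omega f(q)$.*

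*Proof* Decrease $\beta$ slightly and discard finitely many terms. We may then assume that, for some $\gamma_*>0$ and $\nu>\max\{m,k+1/\beta\}$,
$$\gamma_*\le\gamma_n\le1-\beta,\qquad\frac{2\alpha}{r_n}\ge1-\frac1\nu.\tag{3.2}$$
Fix $p\in\Omega$. Replacing $A$ by $A-Ap$ and $B_1$ by $B_1+Ap$ changes neither (3.1) nor $\Omega$. After a translation we may thus assume that $p=0$, $A0=0$ and $0\in B_j0$ for all $j$.

Put $u_n=r_nAx_n$, $z_{n,0}=x_n-u_n$ and $z_{n,j}=J^j_{r_{n,j}}z_{n,j-1}$. Put $v_{n,j}=z_{n,j-1}-z_{n,j}$ and $d_n=z_{n,m}-x_n$. Then $a_{n,j}:=v_{n,j}/r_{n,j}\in B_jz_{n,j}$, and
$$x_{n+1}=x_n+\gamma_nd_n+\pi_n,\qquad\|\pi_n-\alpha_n(f(x_n)-x_n)\|\le\|e_n\|.\tag{3.3}$$
Define $\Pi_n$ by (2.3). By (3.2) and monotonicity, it is the sum of the nonnegative terms $2\langle u_n,x_n\rangle-(1-1/\nu)\|u_n\|^2$ and $2\langle v_{n,j},z_{n,j}\rangle$.

We shall construct numbers $V_n$ and $\Delta_n\ge\|u_n\|^2+\sum_j\|v_{n,j}\|^2$, and constants $c_1,M>0$, such that for large $n$
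$$V_n\ge\tfrac12\|x_n\|^2,\qquad\big|V_n-\|x_n\|^2\big|\le M\Delta_n,\tag{3.4}$$
$$V_{n+1}\le V_n-c_1\Delta_n+2\langle\pi_n,x_n\rangle+M\|\pi_n\|^2.\tag{3.5}$$
Steps 1–3 do this in case (a), and Step 4 does it in case (b).

*Step 1. The iterates.* Choose a set $\mathcal P$ of $m-k$ indices with $B_j=\partial\varphi_j$, normalized by $\varphi_j(0)=0=\min\varphi_j$. For $j\in\mathcal P$, put $\theta_{n,j}=\gamma_n/\tau_j$, $(\xi_{1,j},\eta_{1,j})=(0,0)$ and
$$(\xi_{n+1,j},\eta_{n+1,j})=(1-\theta_{n,j})(\xi_{n,j},\eta_{n,j})+\theta_{n,j}\big(z_{n,j},\varphi_j(z_{n,j})\big).$$
Let $X_n=(x_n,(\xi_{n,j}))$, and define $g_{n,j}$, $G_n$ and $\sigma_n$ by (2.2) and (2.3). Thus $\xi_{n+1,j}=\xi_{n,j}+\gamma_ng_{n,j}$. Set
$$Y_{n,j}=r_{n,j}\eta_{n,j},\qquad D_{n,j}=Y_{n,j}-r_{n,j}\varphi_j(z_{n,j})+\tau_j\langle v_{n,j},g_{n,j}\rangle.$$
Both are nonnegative, by Lemma 2.3. Let $Y_n$ and $D_n$ be their sums over $\mathcal P$, and put
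$$\Delta_n=\sigma_n^2+\Pi_n+D_n.$$
Since $r_{n,j}\varphi_j(z_{n,j})\le\langle v_{n,j},z_{n,j}\rangle\le\Pi_n$, we have $Y_n=O(\Delta_n)$.

Call a real sequence *negligible* if, for every $\varepsilon>0$, its absolute value is eventually at most $\varepsilon(\Delta_n+\Delta_{n+1})+M_\varepsilon\|\pi_n\|^2$ for some constant $M_\varepsilon$. We write $\preceq$ for an inequality that holds up to a negligible sequence. With $\omega_n=\sigma_n+\sigma_{n+1}+\|\pi_n\|$, all terms of order $o(\Delta_n+\Delta_{n+1})$, $o(\omega_n^2)$ or $O(\omega_n\|\pi_n\|)$ are negligible.

The tuples $X_{n+1}$ and $X_n+\gamma_nG_n$ differ only by $\pi_n$ in the first entry. Also $d_n$ and $\xi_{n,j}-x_n$ are $O(\sigma_n)$. Hence
$$E(X_{n+1})\preceq E(X_n+\gamma_nG_n)+2\langle\pi_n,x_n\rangle.$$
Moreover, by (C3),
$$\gamma_n\langle v_{n,j},g_{n,j}\rangle=\theta_{n,j}D_{n,j}+r_{n,j}(\eta_{n+1,j}-\eta_{n,j})\preceq D_{n,j}+Y_{n+1,j}-Y_{n,j}.$$
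Put $U_n=E(X_n)-2bY_n$ and $c_1=\frac13\gamma_*\min\{1,c\}$. Since $2b+3c_1\le3$, Lemma 2.4 gives
$$U_{n+1}\preceq U_n-3c_1\Delta_n+3D_n+2\langle\pi_n,x_n\rangle.\tag{3.6}$$

*Step 2. The increments.* To absorb $D_n$, apply Lemma 2.4 again, now with $G_n$ in place of $X$ and with
$$\hat u=\frac{u_{n+1}-u_n}{\gamma_n},\qquad\hat v_j=\frac{v_{n+1,j}-v_{n,j}}{\gamma_n}$$
in place of $u$ and $v_j$. Mark the resulting vectors (2.2) with hats. They are all $O(\omega_n)$, and (3.3) gives
$$\gamma_n\hat z_j=z_{n+1,j}-z_{n,j}-\pi_n,\qquad d_n+\gamma_n\hat d=d_{n+1},\qquad g_{n,j}+\gamma_n\hat g_j=g_{n+1,j}-\frac{\pi_n}{\tau_j}.$$
In particular, $E(G_{n+1})\preceq E(G_n+\gamma_n\hat G)$. By (C3),
$$\gamma_n\hat u=r_{n+1}(Ax_{n+1}-Ax_n)+o(\sigma_n),\qquad\gamma_n\hat v_j=r_{n+1,j}(a_{n+1,j}-a_{n,j})+o(\sigma_n).$$
Recall that $\gamma_nd_n=x_{n+1}-x_n-\pi_n$. Inverse-strong monotonicity of $A$, (3.2) and monotonicity of $B_j$ therefore yield
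$$0\preceq2\langle\hat u,d_n\rangle-(1-1/\nu)\|\hat u\|^2,\qquad0\preceq\langle\hat v_j,\hat z_j\rangle\quad(1\le j\le m).\tag{3.7}$$
For $j\in\mathcal P$, multiplying the inequality of Lemma 2.3 by $r_{n+1,j}$ yields
$$D_{n+1,j}-(1-\theta_{n,j})D_{n,j}\preceq\gamma_n\tau_j\langle\hat v_j,g_{n,j}+\gamma_n\hat g_j\rangle.\tag{3.8}$$

Let $t_{n,j}=b/(\tau_j-\gamma_n)$. It lies in $[b/\tau_j,1)$, because $\tau_j-\gamma_n\ge\beta>b$. As $\hat z_j=g_{n,j}+\tau_j\hat g_j$, we have
$$\hat z_j-b\hat g_j=(1-t_{n,j})\hat z_j+t_{n,j}(g_{n,j}+\gamma_n\hat g_j).$$
Combining this identity with Lemma 2.4, (3.7) and (3.8), we obtain
$$E(G_{n+1})-E(G_n)\preceq-\sum_{j\in\mathcal P}\frac{2t_{n,j}}{\tau_j}\big(D_{n+1,j}-(1-\theta_{n,j})D_{n,j}\big).$$
Put $L_n=E(G_n)+\sum_{j\in\mathcal P}2t_{n,j}D_{n,j}/\tau_j$. Since $\gamma_{n+1}-\gamma_n\to0$, we have $t_{n+1,j}-t_{n,j}\to0$. Since also $\theta_{n,j}\ge\gamma_*/\tau_j$, there is $c_2>0$ with
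$$L_{n+1}\preceq L_n-c_2D_n.\tag{3.9}$$

*Step 3. The Lyapunov function in case* (a). The quantities $\|d_n\|^2$, $\|g_{n,j}\|^2$ and $D_n$ are $O(L_n)$. By Lemma 2.4 and (2.6),
$$\Pi_n+c\sigma_n^2\le2\|x_n\|\|d_n\|+O\big(\sigma_n\sqrt{L_n}\big).$$
Young's inequality gives $\Delta_n=O(\|x_n\|\sqrt{L_n}+L_n)$. Hence we can fix $K\ge3/c_2$ so large that
$$2bY_n+c_1\Delta_n\le\tfrac12\|x_n\|^2+KL_n.$$
Define $V_n=U_n+KL_n-c_1\Delta_n$. The first inequality in (3.4) holds by the choice of $K$. The second holds because $E(X_n)-\|x_n\|^2$, $Y_n$ and $L_n$ are $O(\Delta_n)$. By (3.6) and (3.9),
$$V_{n+1}\preceq V_n-2c_1\Delta_n-c_1\Delta_{n+1}+2\langle\pi_n,x_n\rangle.$$
Taking $\varepsilon=c_1$ in the definition of a negligible sequence proves (3.5).

*Step 4. The Lyapunov function in case* (b). Let $A=\nabla\psi$ with $\psi(0)=0$, and put
$$\Delta_n=\|u_n\|^2+\sum_j\|v_{n,j}\|^2+\Pi_n,\qquad V_n=\|x_n\|^2+\frac2\nu r_{n-1}\psi(x_n).$$
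By (2.1), $0\le r_n\psi(x_n)\le\langle u_n,x_n\rangle\le\Delta_n$. This gives (3.4). By (2.1), (3.2), (3.3) and (C3),
$$V_{n+1}\le V_n+\gamma_nR_n+2\langle\pi_n,x_n\rangle+o(\Delta_n)+O\big(\sqrt{\Delta_n}\|\pi_n\|+\|\pi_n\|^2\big),$$
where $R_n=2\langle x_n+u_n/\nu,d_n\rangle+\gamma_n\frac{\nu+1}{\nu-1}\|d_n\|^2$. From (2.4) and $\|u_n+d_n\|^2\le m\sum_j\|v_{n,j}\|^2$ we get
$$R_n\le-\Pi_n-\Big(1-\frac m\nu\Big)\sum_j\|v_{n,j}\|^2-\frac{\nu+1}{\nu-1}\Big(\beta-\frac1\nu\Big)\|d_n\|^2.$$
Since $u_n=-d_n-\sum_jv_{n,j}$, this is at most a fixed negative multiple of $\Delta_n$. Young's inequality now gives (3.5).

*Step 5. Weak cluster points.* Suppose that $\Delta_n\to0$ and $x_n\rightharpoonup\bar x$ along a subsequence. Along it, $Ax_n\to0$, $a_{n,j}\to0$ and $z_{n,j}\rightharpoonup\bar x$. Hence $0\in B_j\bar x$ for every $j$. Moreover,
$$\alpha\|Ax_n-A\bar x\|^2\le\langle Ax_n-A\bar x,x_n-\bar x\rangle\to0,$$
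so $A\bar x=0$. Thus $\bar x\in\Omega$.

*Step 6. Strong convergence.* Take $p=q$, so that after the translation $\langle f(0),x\rangle\le0$ for $x\in\Omega$. By (3.3), $\|\pi_n\|\le\alpha_n(2\|x_n\|+\|f(0)\|)+\|e_n\|$ and
$$\langle\pi_n,x_n\rangle\le-(1-\kappa)\alpha_n\|x_n\|^2+\alpha_n\langle f(0),x_n\rangle+\|e_n\|\|x_n\|.$$
Insert these bounds in (3.5), and use (3.4) and $\alpha_n\to0$. For some $M_1$ and all large $n$,
$$V_{n+1}\le\big(1-(1-\kappa)\alpha_n\big)V_n+\alpha_n\delta_n+M_1\|e_n\|(1+V_n),\tag{3.10}$$
where $\delta_n=2\langle f(0),x_n\rangle+M_1\alpha_n-c_1\Delta_n/(2\alpha_n)$.

By (3.4), $\delta_n\le\frac{1-\kappa}2(V_n+M_2)$ for some $M_2>0$. So $1+\max\{V_n,M_2\}$ grows by at most the factor $1+M_1\|e_n\|$ at step $n$. Hence $\{V_n\}$ and $\{x_n\}$ are bounded.

Suppose that $\delta_n\ge\varepsilon>0$ along a subsequence. Then $\Delta_n=O(\alpha_n)$ along it. By Step 5, a further subsequence converges weakly to some $\bar x\in\Omega$, and $\varepsilon\le2\langle f(0),\bar x\rangle\le0$, a contradiction. Thus $\limsup\delta_n\le0$. Lemma 2.2 applied to (3.10) gives $V_n\to0$, and (3.4) finishes the proof. $\square$

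The bound cannot be raised, wherever the subdifferentials are placed.

**Theorem 3.2** *Let $\mathcal P\subset\{1,\dots,m\}$, $k=m-|\mathcal P|$, $\beta\in(0,1)$ and $r>r^*(m,k,\beta)$. Take $H=C=\mathbb R^2$, $f=0$, $e_n=0$, $r_{n,j}=r$, $\beta_n=\beta$, and any $\alpha_n\in[0,1-\beta)$ with $\alpha_n\to0$. There are $A,B_1,\dots,B_m$ as above, with $B_j$ a subdifferential for $j\in\mathcal P$ and $\Omega=\{0\}$, for which $\|x_n\|\to\infty$ when $x_1=(1,0)$. If $k=0$, then $A$ can be chosen to be a gradient.*

*Proof* Put $\nu=r/(r-2\alpha)$, so that $1<\nu<\max\{m,k+1/\beta\}$. Identify $\mathbb R^2$ with $\mathbb C$. In each case below, $x_{n+1}=(\beta+\gamma_n\mu)x_n$ for a number $\mu$ such that no factor vanishes and $|\beta+(1-\beta)\mu|>1$. This proves divergence.

*Case 1: $\nu<1/\beta$.* Then $(1-\beta)r>2\alpha$. Take $B_j=0$ and $A=aI$, where $2/((1-\beta)r)<a\le1/\alpha$. Here $\mu=1-ra$ and $\beta+(1-\beta)\mu<-1$. We avoid the countably many $a$ for which a factor vanishes.

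*Case 2: $\nu<m$.* For small $t>0$, let $a=(\sin t,-\cos t)$ and $Ax=\alpha^{-1}\langle a,x\rangle a$. Put $\rho=r/\alpha$. The vector $w=x_1-rAx_1$ satisfies $\|w\|^2=1+\nu^{-1}\rho^2\sin^2t$, and its polar angle is $\vartheta=\rho t+O(t^3)$. Let $B_j$ be the normal cone of the line through $0$ with angle $(1-j/m)\vartheta$. The $m$ projections carry $w$ to $\mu x_1$, where $\mu=\|w\|\cos^m(\vartheta/m)>0$ and
$$\mu^2=1+\Big(\frac1\nu-\frac1m\Big)\rho^2t^2+O(t^4)>1.$$
These two cases cover $k=0$, and $A$ is a gradient in both.

*Case 3: $k\ge1$ and $\nu<k+1/\beta$.* Let $k'=\min\{k,\lceil\nu\rceil-1\}$ and $\lambda=\nu-k'$, so that $0<\lambda<1/\beta$. For small $\varepsilon>0$, put $t=\nu\varepsilon/r$. Let $A$ be multiplication by $it/(1+i\alpha t)$. The reciprocal of this number has real part $\alpha$, so $A$ is $\alpha$-inverse-strongly monotone. Let $B_j$ be multiplication by $-i\varepsilon/r$ for $k'$ indices outside $\mathcal P$, and let $B_j=0$ otherwise. Then
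$$\mu=\frac{1-i(r-\alpha)t}{(1+i\alpha t)(1-i\varepsilon)^{k'}}=1-i\lambda\varepsilon+O(\varepsilon^2),\qquad|\mu|^2=1+\lambda\varepsilon^2+O(\varepsilon^4).$$
No factor vanishes, since $\mu$ is not real. Finally,
$$\begin{aligned}|\beta+(1-\beta)\mu|^2&=\beta+(1-\beta)|\mu|^2-\beta(1-\beta)|\mu-1|^2\\&=1+(1-\beta)\lambda(1-\beta\lambda)\varepsilon^2+O(\varepsilon^3)>1.\qquad\square\end{aligned}$$

For algorithm (1.1), the two theorems give the following.

**Corollary 3.3** *Let $F$ satisfy* (A1)–(A4), *let $B$ be maximal monotone, and let $\Omega=(A+B)^{-1}(0)\cap EP(F)\ne\emptyset$. Assume* (C1) *and* (C2). *Assume also that $r_n$ and $s_n$ are bounded away from $0$, and that the successive differences of $r_n$, $s_n$ and $\beta_n$ tend to $0$. Then* (1.1) *converges strongly to $q=P_\Omega f(q)$ if $\limsup r_n$ is less than the applicable bound below. None of the bounds can be increased.*

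| Assumption | Bound |
|---|---|
| none | $2\alpha(1+2\beta)/(1+\beta)$ |
| $B$ is a subdifferential, or $F$ is potential | $2\alpha(1+\beta)$ |
| $B$ is a subdifferential and $F$ is potential | $\min\{4\alpha,\ 2\alpha/(1-\beta)\}$ |
| $A$ is a gradient | $\min\{4\alpha,\ 2\alpha/(1-\beta)\}$ |

*Proof* Apply Theorem 3.1 with $m=2$, $B_1=B$ and $B_2=W$ from Lemma 2.1. The examples of Theorem 3.2 have this form. In Cases 1 and 3, take $F(x,y)=\langle B_2x,y-x\rangle$. In Case 2, take $F=0$ and let $C$ be the horizontal axis. $\square$

If $k=m$, Lemma 2.4 gives (3.4) and (3.5) directly with $V_n=\|x_n\|^2$. So slow variation is unnecessary in the first row of the table, and in particular in [4]. It cannot be dropped from the corollary as a whole.

**Example 3.4** Let $H=C=\mathbb R^2$, $B=0$, $f=0$, $e_n=0$ and $\beta_n=\gamma_n=(1-\alpha_n)/2$. Let $A=(I-R)/2$, where $R$ is the rotation through an angle $\vartheta$ with $\cos\vartheta=-1/4$. Then $\alpha=1$ and $\beta=1/2$. Let $F$ be potential, with $\varphi$ equal to half the square of the second coordinate. Then $T_s=\operatorname{diag}(1,1/(1+s))$, $\Omega=\{0\}$, and the bound in Corollary 3.3 is $4$.

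For $r_n=r$, algorithm (1.1) reads $x_{n+1}=(1-\alpha_n)Z(r,s_n)x_n$, where $Z(r,s)=\frac12I+\frac12T_s(I-rA)$. The limiting matrices are
$$Z(4,0)=R,\qquad Z(4,\infty)=\begin{pmatrix}\cos\vartheta&-\sin\vartheta\\0&1/2\end{pmatrix}.$$
Their product has trace $-1$ and determinant $-1/8$, so it has the eigenvalue $-(1+\sqrt{3/2})/2<-1$. By continuity, $Z(r,s'')Z(r,s')$ has an eigenvalue below $-1$ for some $r<4$ and $s',s''\in(0,\infty)$. Let $s_n$ take the values $s',s''$ alternately, and let $x_1$ be a corresponding eigenvector. Then $\{x_n\}$ is unbounded for every $\{\alpha_n\}$ satisfying (C1), although only the condition $s_{n+1}-s_n\to0$ fails.

## 4 Applications

We first treat a variational inequality whose solution must satisfy further convex constraints. Write $VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \forall y\in C\}$.

**Theorem 4.1** *Let $A:H\to H$ be $\alpha$-inverse-strongly monotone and let $f$ be a contraction on $H$. Let $C_1,\dots,C_m$, $m\ge2$, be closed convex sets with $\Omega=VI(C_1,A)\cap C_2\cap\dots\cap C_m\ne\emptyset$. Assume* (C1), (C2), *$\beta_{n+1}-\beta_n\to0$ and*
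$$0<r<2\alpha\min\Big\{\frac m{m-1},\frac1{1-\beta}\Big\}.$$
*Then the iteration*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nP_{C_m}\cdots P_{C_1}(x_n-rAx_n+e_n)$$
*converges strongly to $q=P_\Omega f(q)$. The bound on $r$ cannot be increased.*

*Proof* Normal cones are subdifferentials, so Theorem 3.1(a) applies with $k=0$. Cases 1 and 2 of Theorem 3.2 use only normal cones. $\square$

With a single proximal mapping, every step size is admissible when $\beta$ is close enough to $1$. This is a discrete counterpart of the question in [9].

**Theorem 4.2** *Let $A$ and $f$ be as in Theorem 4.1. Let $\varphi$ be proper, convex and lower semicontinuous, with $\Omega=(A+\partial\varphi)^{-1}(0)\ne\emptyset$. Assume* (C1), (C2), *$\beta_{n+1}-\beta_n\to0$ and $0<(1-\beta)r<2\alpha$. Then the iteration*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n(I+r\partial\varphi)^{-1}(x_n-rAx_n+e_n)$$
*converges strongly to $q=P_\Omega f(q)$.*

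*Proof* Take $m=1$ and $k=0$ in Theorem 3.1(a). $\square$

Finally, the same threshold governs the method without a viscosity term.

**Theorem 4.3** *In Theorem 3.1, replace* (C1) *by $\alpha_n=0$ for all $n$. Then $\{x_n\}$ converges weakly to a point of $\Omega$. The bound $r^*(m,k,\beta)$ cannot be increased.*

*Proof* Steps 1–5 apply to every $p\in\Omega$, now with $\|\pi_n\|\le\|e_n\|$. By (3.4) and (3.5),
$$V_{n+1}\le V_n-c_1\Delta_n+M_1\|e_n\|(1+V_n)$$
for some $M_1$ and all large $n$. Hence $V_n$ converges and $\sum\Delta_n<\infty$. By (3.4), $\|x_n-p\|$ converges for each $p\in\Omega$. By Step 5, all weak cluster points lie in $\Omega$. These two properties imply weak convergence, by Opial's lemma [16]. Theorem 3.2 allows $\alpha_n=0$ and gives sharpness. $\square$
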